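# The exact convergence factor of two-level decomposition–aggregation methods for separable optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aggregation methods are studied for concave optimal control problems in which $L$ subsystems, with $s$ controls each, share $m<L$ resources. The controls enter the data separably, the states may be coupled, and state constraints satisfy the Slater condition. Each iteration solves an aggregated problem with $I<Ls$ macrocontrols, and the terminal cost is observed only locally at its solution. If the grouping of the controls may vary in time, the minimax fraction of the initial gap left after $k$ iterations, over all state dimensions, is exactly $(1-r)^k$, where $r=\binom{\lfloor (I-1)/s\rfloor}{m+1}/\binom{L}{m+1}$. This value is approached by a finely switched random grouping that uses no multipliers. If the grouping is constant in time, no reduction of the gap can be guaranteed uniformly over the class.

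*Keywords:* Large-scale optimal control; Decomposition; Aggregation; Resource allocation; Oracle complexity

## 1. Introduction

Iterative aggregation replaces a problem with many controls by a sequence of problems with few. In the approach of Tsurkov [11], developed for optimal control by Litvinchev [5], the controls are partitioned into $I$ groups. Each group is driven by one macrocontrol through time-dependent weights. One level solves the aggregated problem, and the other corrects the weights by means of its multipliers. The method of [5] is feasible and monotone. Its analysis assumes positive macrocontrols and unique primal and dual solutions, and it gives no rate.

Rates are known for related methods. Working-set methods for problems with $m$ linear coupling constraints change $m+1$ or more variables or blocks at a time [4, 6, 8, 10]. The estimates in these papers need a smooth coupling term. They are sublinear in general, and their linear versions depend on a condition number. Bonnans et al. [1] sample the decisions of many agents independently within a conditional gradient method. For smooth costs they obtain an $O(1/k)$ error, plus a term that vanishes as the number of agents grows. We know of no earlier lower bound that covers all ways of choosing the aggregated problems.

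Here we ask how much of the initial optimality gap can be removed by $k$ aggregated problems, whatever rule coordinates them. We treat dynamic resource allocation, the motivating class of [5]. There are $L$ subsystems with $s$ controls each, and $m<L$ shared resources. The problem is concave and separable in the controls of different subsystems. The states may be coupled through the dynamics, the objective and strictly feasible state constraints. Mixed state–control constraints are excluded. The coordinator knows all the data except the terminal cost, which it observes locally at each aggregated solution.

The answer depends on whether the partition may change along the time axis. If it may, the minimax fraction of the gap that remains is exactly $(1-r)^k$, where

$$
r=\binom{F}{m+1}\Big/\binom{L}{m+1},\qquad F=\Big\lfloor\frac{I-1}{s}\Big\rfloor,\qquad 1\le I<Ls. \tag{1.1}
$$

Thus a linear rate independent of the data exists if and only if $I>s(m+1)$. It needs no smoothness, strong concavity, positivity or uniqueness. A random choice of groups approaches it, and neither multipliers nor memory improve the worst case. If the partition is constant in time, as in [5], the minimax fraction is $1$ for every $k$. This holds even when $I=Ls-1$ and a new partition is chosen in each iteration.

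These statements count aggregated problems and disregard the work of solving them. The switching mesh in the upper bound depends on the data and the accuracy. In the lower bound the state dimension and the conditioning grow with $k$, so it does not exclude estimates that depend on them.

The upper bound combines decomposition into elementary vectors [9], as used in [6, 10], with chattering [12] in a randomized form similar to [1]. The lower bound borrows the idea of gradually revealing the pieces of a maximum [7], and that of local smoothing [2]. Its new difficulty is that a single query optimizes over an infinite-dimensional set and may probe all the hidden pieces at once.

Section 2 defines the problems and the methods. Section 3 gives the algorithm, and Section 4 gives the lower bound and the exact value. Section 5 treats particular cases, including a second exact factor for control-affine problems.

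## 2. Problem formulation

Let $x\in\mathbb R^N$ and $u=(u_1,\dots,u_L)\in\mathbb R^n$, where $u_l\in\mathbb R^s$ and $n=Ls$. The scalar components of $u$ are written $u_{[j]}$, and $\mathbf 1$ is a vector of ones. The original problem is

$$
J(u)=Q(x(T))+\int_0^T\Big[f_0(x,t)+\sum_{l=1}^L f_l(u_l,t)\Big]dt\to\max, \tag{2.1}
$$

$$
\dot x=A(t)x+\sum_l b_l(u_l,t),\qquad x(0)=x_0, \tag{2.2}
$$

$$
v(x(t),t)\le0,\qquad t\in[0,T], \tag{2.3}
$$

$$
\sum_l q_l(u_l,t)\le R(t),\qquad u_l(t)\in W_l. \tag{2.4}
$$

Here $R(t)\in\mathbb R^m$ with $0\le m<L$, and the sets $W_l\subset\mathbb R^s_+$ are convex and compact. Terminal constraints are a special case of (2.3). A measurable control is *admissible* if it satisfies (2.4) almost everywhere. It is *feasible* if, in addition, its trajectory $x_u$ satisfies (2.3).

**Assumption 2.1.**

(a) $A$, $R$ and $b_l,f_l,q_l$, $l\ge1$, are bounded, measurable in $t$ and continuous in $u_l$. The functions $f_l$ and $-q_l$ are concave in $u_l$.

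(b) $Q$, $f_0$ and $-v$ are concave in $x$, measurable in $t$ and bounded on bounded sets.

(c) Either all $b_l$ are affine in $u_l$, or the following holds: they are concave, the off-diagonal entries of $A$ are nonnegative, and $Q,f_0,-v$ are nondecreasing in $x$.

(d) A feasible control $u^0$ is given. For some $\sigma>0$, an admissible control $\tilde u$ satisfies $v(x_{\tilde u}(t),t)\le-\sigma\mathbf 1$ for all $t$.

Under this assumption the feasible set is convex, closed and bounded in $L^2$, and $J$ is concave and continuous. Hence the maximum $J^*$ is attained. The functions in (b) are Lipschitz in $x$ on bounded sets, uniformly in $t$.

An *aggregation* specifies, measurably in $t$, a partition of the $n$ scalar controls into $I<n$ nonempty groups, and weights $\alpha_j(t)\ge0$ that sum to one in each group. Its *disaggregated controls* are

$$
u_{[j]}(t)=\alpha_j(t)U^i(t)\quad\text{for $j$ in group $i$ at time $t$},\qquad U^i(t)\ge0. \tag{2.5}
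$$

The aggregation is *stationary* if the partition does not depend on $t$; the weights may still do so. This is the form used in [5]. A general aggregation is called *switched*. The *aggregated problem* is (2.1)–(2.4) restricted to the controls (2.5).

**Definition 2.2.** A *two-level method* receives all the data except $Q$. It also receives $u^0$, $\sigma$ and a Lipschitz constant of $Q$ on a ball containing the admissible trajectories. In each iteration it selects an aggregation. If the aggregated problem is infeasible, the method is told so. Otherwise it receives the optimal disaggregated control of least norm, and the germ of $Q$ at the corresponding terminal state. After $k$ iterations it outputs any feasible control $\bar u$. The method may use randomization and unlimited computation.

This information determines the optimal value, the costates and all multipliers of the aggregated problem. The definition therefore includes the algorithms of [5] that access $Q$ through its gradient, provided each evaluation in a line search counts as an iteration.

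Fix $L,s,m,I$ and put

$$
E_k=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb E\,[J^*-J(\bar u)]. \tag{2.6}
$$

The supremum is over all problems, of any state dimension, that satisfy Assumption 2.1 and $J^*-J(u^0)\le1$. Let $E_k^{\rm st}$ be the same quantity for methods that use only stationary aggregations.

## 3. The algorithm and its convergence factor

In this section $F\ge m+1$, so that $r>0$. Divide $[0,T]$ into cells of equal length $h\le1/2$. Given a feasible control $u^k$, one iteration is as follows.

(S1) For each cell, independently, draw a uniformly random set $G$ of $F$ subsystems.

(S2) On that cell, make each of the $sF$ controls of these subsystems a group by itself. Split the other controls arbitrarily into $I-sF\ge1$ groups. In these groups take weights proportional to $u^k(t)$, or equal weights if $u^k(t)$ vanishes on the group.

(S3) Solve the aggregated problem, and let $u^{k+1}$ be its disaggregated solution.

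Every nonnegative control that agrees with $u^k$ outside the drawn subsystems has the form (2.5). In particular, $u^{k+1}$ exists and $J(u^{k+1})\ge J(u^k)$.

We first show that the drawn subsystems can move, on average, a fraction $r$ of the way to any target without exceeding the resources.

**Lemma 3.1.** *Let $u$ and $w$ be admissible. For the $F$-element sets $G$ there are measurable vectors $\lambda^G(t)\in[0,1]^L$, supported in $G$ and with average $r\mathbf 1$ over $G$, such that the controls*
$$u_l^G=u_l+\lambda_l^G(w_l-u_l),\qquad l=1,\dots,L,$$
*are admissible.*

**Proof.** Fix $t$. Put $\Delta_l=q_l(w_l,t)-q_l(u_l,t)$ and $\bar\Delta=L^{-1}\sum_l\Delta_l$. The cone

$$
\Big\{\lambda\in\mathbb R^L_+:\ \sum_l\lambda_l(\Delta_l-\bar\Delta)=0\Big\}
$$

contains $\mathbf 1$. It is defined by $m$ equations, so each of its extreme rays has at most $m+1$ nonzero coordinates. Therefore $\mathbf 1=\sum_S\chi^S$, where $S$ runs over the $(m+1)$-element sets and $\chi^S$ is a point of the cone supported in $S$. These conditions form a solvable linear system in nonnegative unknowns, with measurable coefficients. Taking its first basic feasible solution, in a fixed order of supports, makes $\chi^S(t)$ measurable.

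Set $\lambda^G=\sum_{S\subseteq G}\chi^S$. Then $0\le\lambda^G\le\mathbf 1$. A fixed $S$ lies in a fraction $r$ of the sets $G$, so the average is $r\mathbf 1$. Finally, put $\beta=L^{-1}\sum_l\lambda_l^G\in[0,1]$. Since $\lambda^G$ belongs to the cone, convexity gives

$$
\sum_l q_l(u^G_l,t)\le\sum_l q_l(u_l,t)+\sum_l\lambda_l^G\Delta_l
=(1-\beta)\sum_l q_l(u_l,t)+\beta\sum_l q_l(w_l,t)\le R(t).\qquad\square
$$

The dynamics average these moves over the cells, which gives the following estimate.

**Theorem 3.2.** *Let Assumption 2.1 hold, let $r>0$, and put $\gamma=\sqrt{h\ln(1/h)}$. Then*

$$
\mathbb E\,[J^*-J(u^{k+1})\mid u^k]\le(1-r)\,[J^*-J(u^k)]+C\gamma, \tag{3.1}
$$

*and consequently*
$$\mathbb E\,[J^*-J(u^k)]\le(1-r)^k[J^*-J(u^0)]+C\gamma/r.$$
*The constant $C$ is determined by the initial information in Definition 2.2 and does not depend on $h$, $k$ or $I$.*

**Proof.** Write $u=u^k$, $b=\sum_l b_l$ and $f=\sum_{l\ge1} f_l$, and fix an admissible $w$. On each cell let $\hat u$ equal $u^G$, where $G$ is the set drawn for that cell. Then $\hat u$ is admissible and has the form (2.5). By Lemma 3.1 and concavity,

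$$
\mathbb E\, b(\hat u(t),t)\ge(1-r)\,b(u(t),t)+r\,b(w(t),t), \tag{3.2}
$$

with equality if $b$ is affine. The same inequality holds for $f$.

Extend the state to $X_u(t)=\big(x_u(t),\int_0^tf(u(t'),t')\,dt'\big)$. In the second case of Assumption 2.1(c), the forward transition matrices are nonnegative. In both cases, therefore,
$$\mathbb EX_{\hat u}\ge(1-r)X_u+rX_w,$$
and in the affine case the first $N$ coordinates satisfy this with equality.

Let $\Phi$ be the fundamental matrix of the extended system. Then $X_{\hat u}-\mathbb EX_{\hat u}=\Phi(t)Y(t)$, where $Y$ is the integral of a centred function that is independent on different cells. The coordinates of this function are bounded by a constant $B$. By the maximal form of Hoeffding's inequality [3], the probability that a given coordinate of $Y$ exceeds $c$ in absolute value at some node is at most $2\exp(-c^2/(2B^2Th))$. Take $c=B\sqrt{2T}\,\gamma$. Within a cell each coordinate changes by at most $Bh\le B\gamma$. Hence, with probability at least $1-2(N+1)h$,

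$$
\max_t|X_{\hat u}(t)-\mathbb EX_{\hat u}(t)|\le C_1\gamma. \tag{3.3}
$$

On this event, Assumption 2.1(b), (c) and the feasibility of $u$ yield

$$
v(x_{\hat u}(t),t)\le r\,v(x_w(t),t)+C_2\gamma\mathbf 1,\qquad
J(\hat u)\ge(1-r)J(u)+rJ(w)-C_2\gamma. \tag{3.4}
$$

Let $\Omega$ bound the oscillation of $J$ over the admissible controls, and put $\beta=C_2\gamma/(r\sigma)$. If $\beta>1$, then $r\Omega\le C_2\Omega\gamma/\sigma$, and (3.1) follows from $J(u^{k+1})\ge J(u)$.

Otherwise take $w=(1-\beta)u^*+\beta\tilde u$, where $u^*$ is optimal. Then $v(x_w,t)\le-\beta\sigma\mathbf 1$ and $J(w)\ge J^*-\beta\Omega$. On the event (3.3), the control $\hat u$ is feasible by (3.4), so

$$
J^*-J(u^{k+1})\le J^*-J(\hat u)\le(1-r)[J^*-J(u)]+C_2(1+\Omega/\sigma)\gamma.
$$

The complementary event adds at most $2(N+1)h\Omega$ to the expectation. This proves (3.1), and the second assertion follows by summing a geometric series. $\square$

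If the mesh is refined so that $\sum_k\gamma_k(1-r)^{-k}<\infty$, then (3.1) gives an expected error $O((1-r)^k)$.

The algorithm can also work on a single discretization. Suppose that $q_l$ and $R$ do not vary in time within a cell, and that all controls, including $u^0$ and $\tilde u$, are restricted to be constant on the cells. The proof then applies unchanged. Each aggregated problem has $IT/h$ control unknowns in place of $nT/h$.

**Remark 3.3.** Randomization can be avoided. For $\eta\in(0,1)$ consider the admissible controls $w$ with $v(x_w,t)\le-\eta\sigma\mathbf 1$. Their trajectories $X_w$ are bounded and uniformly Lipschitz, so finitely many of them form an $\eta$-net in the uniform norm. One control of the net has $J(w)\ge J^*-O(\eta)$.

Take $h$ so small that $C_2\gamma\le r\eta\sigma$ and that the failure probabilities of (3.3), summed over the net, are less than one. Then some draw satisfies (3.3) for the whole net. Neither the net nor (3.3) involves $Q$, so a deterministic method can select this draw. By (3.4) it obtains $J^*-J(u^{k+1})\le(1-r)[J^*-J(u^k)]+O(\eta)$.

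## 4. The lower bound for arbitrary coordination rules

Put $\rho=1-r$ when switched aggregations are allowed, and $\rho=1$ when only stationary ones are. Since $I<n$, we have $F<L$ and $\rho>0$.

In the hard problems each time cell carries a hidden loss, and the objective is essentially minus the largest weighted loss. A loss of the first kind can be reduced appreciably only by a joint move of $m+1$ subsystems. A loss of the second kind penalizes every departure from $u^0$. The second kind prevents a method from exposing many cells by one deliberately bad aggregation.

Choose $\xi_1,\dots,\xi_L$ and the coordinates of $\omega\in\mathbb R^s$ positive and algebraically independent. Put $u^0\equiv\mathbf 1$ and $y=u-\mathbf 1$. The constraints (2.4) will be

$$
u\in W=\Big\{u\in[0,n+1]^n:\ \sum_l\xi_l^{\nu-1}(\mathbf 1,y_l)\le0,\ \ \nu=1,\dots,m\Big\}.
$$

There are no state constraints. Since $0\in W$, every aggregated problem is feasible.

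Let $S$ be a set of $m+1$ subsystems. The solutions of the Vandermonde system $\sum_l\xi_l^{\nu-1}c_l=0$, $\nu=1,\dots,m$, that are supported in $S$ form a line. It is spanned by

$$
c_l=\prod_{l'\in S\setminus\{l\}}(\xi_l-\xi_{l'})^{-1}\quad(l\in S),\qquad c_l=0\quad(l\notin S).
$$

Let $d^S\in\mathbb R^n$ be the unit vector along $(c_1\omega,\dots,c_L\omega)$. By algebraic independence, its $s(m+1)$ nonzero coordinates are pairwise distinct. Also $\mathbf 1\pm d^S\in W$. Define

$$
\pi_S(u)=\sum_{l\notin S}|y_l|^2+\sum_{l\in S}\operatorname{dist}(y_l,\mathbb R\omega)^2-\sum_{\nu=1}^m\sum_l\xi_l^{\nu-1}(\mathbf 1,y_l).
$$

On $W$ this function is nonnegative, and it vanishes exactly when $y\in\mathbb Rd^S$.

Let $\mathcal D$ be the set of all vectors $\pm d^S$. With parameters $M,M',\kappa>0$ and $\varepsilon\in(0,1)$, put

$$
g_d(u)=|y-d|^2+M\pi_S(u)\quad(d=\pm d^S),\qquad
g_0(u)=M'|y|^2+\frac{\varepsilon}{n}\sum_j\exp(-\kappa u_{[j]}).
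$$

Each of these is a sum of smooth convex functions of the separate $u_l$. The exponential term is needed only for Remark 4.5.

Take $T=1$ and divide $[0,1]$ into $P$ equal cells. For $d\in\mathcal D\cup\{0\}$, let $\psi_d^p(u)$ be the mean of $g_d(u(t))$ over cell $p$. All controls below are admissible.

**Lemma 4.1.** *For every $\delta\in(0,1)$ there are $M,M',\Gamma$, independent of $\varepsilon,\kappa,P$, such that the following hold on each cell $p$.*

(a) *$\psi^p_d\le1+\delta+\delta\psi^p_0$ for all $d\in\mathcal D$.*

(b) *For every allowed aggregation there is $d\in\mathcal D$ such that $\psi^p_d\ge(1-\delta)\rho$ on all its disaggregated controls.*

(c) *For every control $u$ there is $d\in\mathcal D$ with $\psi_d^p(u)\ge1$.*

(d) *For all $d\in\mathcal D\cup\{0\}$ we have $0\le\psi^p_d\le\Gamma$, $\psi^p_d(u^0)\le1$ and $\min\psi^p_d\le\varepsilon$.*

**Proof.** We first choose $M$. Let $d=d^S$, let $d_{[j]}\ne0$ and let $j'\ne j$. We claim that, for large $M$ and all $u,u'\in W$,

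$$
u_{[j]}u'_{[j']}=u_{[j']}u'_{[j]}\quad\Longrightarrow\quad g_d(u)+g_{-d}(u')\ge2(1-\delta). \tag{4.1}
$$

If not, take counterexamples with $M\to\infty$ and pass to a limit in $W\times W$. The function $\pi_S$ vanishes at both limit points, so they are $\mathbf 1+\beta d$ and $\mathbf 1+\beta'd$, where
$$(\beta-1)^2+(\beta'+1)^2\le2(1-\delta).$$
The equation in (4.1) becomes $(\beta-\beta')(d_{[j]}-d_{[j']})=0$. As $d_{[j]}\ne d_{[j']}$, we get $\beta=\beta'$, and the sum of squares is at least $2$. This contradiction proves the claim. There are finitely many triples $S,j,j'$, so one $M$ serves for all.

Suppose that (b) fails. Then for every $d\in\mathcal D$ some disaggregated control $u^d$ has $\psi_d^p(u^d)<(1-\delta)\rho$. Call a subsystem *free* at time $t$ if each of its controls forms a group by itself. Since $I<n$, there are at most $I-1$ such groups, and hence at most $F$ free subsystems.

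If $S$ contains a subsystem that is not free, one of its controls $j$ shares a group with some $j'\ne j$. By (2.5), implication (4.1) then applies to $u^{d}(t)$ and $u^{-d}(t)$ for $d=d^S$. At every $t$ this is the case for at least a fraction $1-r$ of the sets $S$. Thus

$$
\frac1{|\mathcal D|}\sum_{d\in\mathcal D}g_d(u^d(t))\ge(1-\delta)(1-r).
$$

Averaging over the cell gives a contradiction in the switched case. In the stationary case one set $S$ works for all $t$. Then $\psi^p_d(u^d)+\psi^p_{-d}(u^{-d})\ge2(1-\delta)$ for $d=d^S$, which is again a contradiction.

For $d\in\mathcal D$, the function $g_d$ is a quadratic polynomial in $y$ with constant term $1$. Hence $g_d\le1+\delta+\delta M'|y|^2$ for large $M'$, which gives (a). Part (c) follows from $g_d+g_{-d}\ge2$ on $W$. Part (d) follows from the compactness of $W$, together with $g_d(\mathbf 1)=1$ and $g_d(\mathbf 1+d)=0$ for $d\in\mathcal D$, and $g_0(\mathbf 1)\le\varepsilon$. $\square$

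Fix $\tau\in(0,\rho)$ and $k\ge1$. Choose $\delta$, independently of $k$, and then $\varepsilon$, so that

$$
\tau\Big(\frac{1+\delta}{(1-\delta)\rho}+\delta\Big)\le1-\delta,\qquad
\varepsilon<\delta(1-\delta)\rho\,\tau^{k-1}. \tag{4.2}
$$

Give each cell a *label* $(a_p,d_p)$ from $\Lambda=\{1,\dots,k+1\}\times(\mathcal D\cup\{0\})$, and call $a_p$ its *level*. For a nonempty set $O$ of cells define

$$
\mu_O(z)=\mathbb E\max_{p\in O}(z_p+\varepsilon\zeta_p),
$$

where the $\zeta_p$ are independent and have a $C^\infty$ density supported in $[0,1]$. Write $\mu$ when $O$ contains all cells. These functions are smooth, convex, nondecreasing and $1$-Lipschitz. They satisfy $\max_p z_p\le\mu(z)\le\max_p z_p+\varepsilon$ and $\mu\ge\mu_O$. Moreover,

$$
\mu(z)=\mu_O(z)\quad\text{on the open set where}\quad \max_{p\notin O}z_p<\max_{p\in O}z_p-\varepsilon. \tag{4.3}
$$

The objective is

$$
J(u)=-\mu(z(u))-\frac\varepsilon P\sum_p\psi_0^p(u),\qquad z_p(u)=\tau^{a_p-1}\psi^p_{d_p}(u). \tag{4.4}
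$$

To put it in the form (2.1), (2.2), introduce a state $x_{p,d}$ for every cell $p$ and every $d\in\mathcal D\cup\{0\}$. It starts at zero, obeys $\dot x_{p,d}=-Pg_d(u)$ on cell $p$, and is constant elsewhere. The running term is $-\varepsilon g_0(u)$, and
$$Q(x)=-\mu\big((-\tau^{a_p-1}x_{p,d_p})_p\big).$$
Assumption 2.1 holds, and $J$ is strongly concave. Only $Q$ depends on the labels, so the initial information is the same for all labelings.

The next lemma gives conditions under which an aggregated problem reveals nothing about the labels outside a set $O$. For a given aggregation, let $D_p$ be the minimum of $\psi^p_0$ over its disaggregated controls, and let $d(p)$ be a vector supplied by Lemma 4.1(b). Neither depends on the labels.

**Lemma 4.2.** *Let $a\le k$, and suppose that*

(i) *every cell outside $O$ has level greater than $a$;*

(ii) *some $p'\in O$ has the label $(a,d(p'))$;*

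(iii) *some $p''\in O$ has the label $(a,0)$ and satisfies $D_{p''}\ge D_p$ for all $p\notin O$.*

*Then the answer to this aggregation is unchanged when $\mu$ is replaced by $\mu_O$ in (4.4).*

**Proof.** Denote the modified objective by $J_O$, and put $H=\max\{(1-\delta)\rho,\,D_{p''}\}$. By (ii) and (iii), every disaggregated control satisfies
$$\max_{p\in O}z_p\ge\tau^{a-1}H.$$

Let $u$ maximize $J_O$ over the disaggregated controls. The constraints are pointwise in time, and a cell $p\notin O$ enters $J_O$ only through $-\varepsilon\psi_0^p/P$. Hence $\psi_0^p(u)=D_p\le H$ for such a cell. Together with Lemma 4.1(a), this gives

$$
\psi^p_d(u)\le\Big(\frac{1+\delta}{(1-\delta)\rho}+\delta\Big)H\qquad\text{for all }d\in\mathcal D\cup\{0\}.
$$

By (i) and (4.2),
$$z_p(u)\le(1-\delta)\tau^{a-1}H<\tau^{a-1}H-\varepsilon\qquad(p\notin O).$$
So (4.3) applies. Thus $J(u)=J_O(u)$, and the two terminal costs coincide near $x_u(1)$. Since $J\le J_O$ everywhere, the two aggregated problems have the same set of solutions, and the germs agree at each of them. $\square$

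**Theorem 4.3.** *For every $\tau\in(0,\rho)$ there is a constant $\Omega_\tau$ with the following property. For all $k\ge1$ and $\eta\in(0,1)$ there is a finite family of problems satisfying Assumption 2.1, and differing only in $Q$, such that:*

(a) *the data are smooth in $x$ and $u$, there are no state constraints, and $J$ is strongly concave;*

(b) *$J^*-J(u^0)\le1$, and the oscillation of $J$ over the admissible controls is at most $\Omega_\tau$;*

(c) *every two-level method that makes $k$ iterations with allowed aggregations, on a uniformly random member of the family, has $J^*-J(\bar u)\ge(1-\eta)\tau^k$ with probability at least $1-\eta$.*

**Proof.** Draw the labels independently and uniformly from $\Lambda$. By conditioning on its random choices, we may assume that the method is deterministic. Fix an integer $K$. We expose the labels in $k+1$ stages and stop at the first failure. Initially all cells are closed.

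At stage $a\le k$ the method selects an aggregation, which determines $D_p$ and $d(p)$. Open the $K$ closed cells with the largest $D_p$, breaking ties by index. The stage succeeds if these include a cell labelled $(a,0)$ and a cell $p$ labelled $(a,d(p))$. Then open all remaining cells of level $a$.

After a success, the set $O$ of open cells satisfies the hypotheses of Lemma 4.2. The answer, and therefore the next choice of the method, is then a function of the open cells and their labels.

At stage $k+1$, apply Lemma 4.1(c) to choose $d(p)\in\mathcal D$ with $\psi^p_{d(p)}(\bar u)\ge1$. Open the first $K$ closed cells. The stage succeeds if one of them, $p$, has the label $(k+1,d(p))$. Any stage that begins with fewer than $K$ closed cells is a failure.

Conditionally on the history before stage $a$, the labels of the closed cells are independent and uniform among the labels of level at least $a$. Indeed, the only information obtained about each of them is that its level is not $1,\dots,a-1$. So a stage with enough closed cells fails with probability at most $2(1-|\Lambda|^{-1})^K$.

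Each stage opens at most $K$ cells of level $k+1$. There are thus always enough closed cells if at least $(k+1)K$ cells have that level. The total failure probability is at most

$$
2(k+1)(1-|\Lambda|^{-1})^K+\Pr\Big\{\operatorname{Bin}\Big(P,\frac1{k+1}\Big)<(k+1)K\Big\}.
$$

This is less than $\eta$ if first $K$ and then $P$ is taken large.

If all stages succeed, then $J(\bar u)\le-\tau^k$. On the other hand, minimizing $\psi^p_{d_p}$ on each cell and using Lemma 4.1(d), we have for every labeling

$$
-(2+\Gamma)\varepsilon\le J^*\le0,\qquad J(u^0)\ge-1-(1+\Gamma)\varepsilon,\qquad J\ge-(2\Gamma+1).
$$

Divide $J$ by $1+(1+\Gamma)\varepsilon$. Then (b) holds with $\Omega_\tau=2\Gamma+1$, and (c) holds for sufficiently small $\varepsilon$. $\square$

The two bounds now determine the minimax errors (2.6).

**Theorem 4.4.** *Let $0\le m<L$ and $1\le I<Ls$, and let $r$ be given by (1.1). For every $k\ge1$,*

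$$
E_k=(1-r)^k,\qquad E_k^{\rm st}=1.
$$

*Both values are unchanged if only deterministic methods are allowed.*

**Proof.** The lower bounds follow from Theorem 4.3 as $\tau\to\rho$ and $\eta\to0$. The output $u^0$ gives the upper bound $1$. For $r>0$, apply Theorem 3.2 with an arbitrarily small value of $C\gamma/r$, or Remark 3.3 in the deterministic case. $\square$

The constant $\Omega_\tau$ does not depend on $k$. Hence no asymptotic factor below $\rho$ can be guaranteed even if the error is measured against the whole oscillation of $J$.

**Remark 4.5.** For $m=1$ and large $\kappa$, the hard problems also have the regularity assumed in [5]. The macrocontrols are bounded away from zero, and the primal and dual solutions of the aggregated problems are unique and uniformly bounded.

To see this, note that the aggregated constraints reduce to $U\ge0$ and $\sum_iU^i\le n$. Strong concavity makes the solution unique. The point $U=\mathbf 1$ is feasible, so for almost every $t$ the derivative of the Hamiltonian at the solution, in the direction $\mathbf 1-U(t)$, is nonpositive. The exponential part of the running term in (4.4) contributes

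$$
\frac{\varepsilon^2}{n}\sum_j\kappa\exp(-\kappa u_{[j]})(\alpha_j-u_{[j]})\ \ge\ \frac{\varepsilon^2}{n}\big(\kappa\exp(-\kappa U^i)-n\big)\qquad\text{for every }i.
$$

The costate equals $\nabla Q$, so its coordinates lie in $[0,1]$. The exponential terms in the dynamics are bounded below by the same estimate, and all other terms are bounded independently of $\kappa$ and of the aggregation. Thus $\kappa\exp(-\kappa U^i)\le C'$, with $C'$ independent of both. This gives $U^i(t)\ge1/\kappa$ for large $\kappa$. Stationarity with respect to $U^1$ then determines the single resource multiplier and bounds it.

## 5. Examples

**5.1.** Let $s=1$, let $b_l$ and $f_l$ be affine in $u_l$, and let (2.4) reduce to

$$
u\ge0,\qquad \sum_l u_l\le R(t),\qquad R(t)>0.
$$

The first example of [5] belongs to this subclass. There $\dot x_l=\beta_lu_l$, so its bilinear term $\int_0^Tu_lx_l\,dt$ equals $(x_l(T)^2-x_l(0)^2)/(2\beta_l)$ and can be moved into $Q$. We show that the minimax error (2.6) over this subclass is exactly

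$$
\Big(\frac{n-I}{n-1}\Big)^k. \tag{5.1}
$$

For the upper bound put $r'=(I-1)/(n-1)$, and assume $I\ge2$, since otherwise there is nothing to prove. Let $\mathbf e_j$ be the coordinate vectors and $\mathbf e_0=0$. Draw $j(t)\in\{0,\dots,n\}$ so that $R(t)\mathbf e_{j(t)}$ has mean $u^k(t)$. Form a list consisting of $j(t)$ and $I-1$ other indices chosen uniformly from $\{1,\dots,n\}$. If $j(t)=0$, choose all $I$ indices uniformly. Put the listed controls in different groups with weight one, and give the others weight zero. Use the same auxiliary random variables throughout a cell, and independent ones on different cells.

For the analysis, draw $j'(t)$ in the same way from the target $w$, independently. Given $j$ and $j'$, the index $j'$ is zero or listed with probability at least $r'$, because $I/n\ge r'$. With one more coin we can therefore define a disaggregated control $\hat u$ that equals $R\mathbf e_{j'}$ with conditional probability $r'$, and $R\mathbf e_j$ otherwise. Then $\mathbb E\hat u=(1-r')u^k+r'w$, so (3.2) holds with $r'$ in place of $r$. For small $h$ the proof of Theorem 3.2 applies, provided $u^k$ is retained whenever the aggregated problem is infeasible.

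For the lower bound take $R=1$ and $u^0\equiv\mathbf 1/n$. Choose linear dynamics whose terminal state consists of the cell means $\langle u\rangle_p$. Let $\mathcal D=\{1,\dots,n\}$ and

$$
\psi_j^p=\frac n{n-1}\big(1-\langle u_j\rangle_p\big),\qquad \psi_0^p=M'\,|\langle u\rangle_p-u^0|^2 .
$$

Properties (a), (c) and (d) of Lemma 4.1 are immediate for large $M'$. Every disaggregated control has $u_j\le\alpha_j$, and $\sum_j\alpha_j=I$. Some $j$ therefore has $\langle\alpha_j\rangle_p\le I/n$, which gives (b) with $\rho=(n-I)/(n-1)$.

Now regard all of (4.4) as a concave terminal cost, with one Lipschitz constant for all labelings. Lemma 4.2 and parts (b), (c) of Theorem 4.3 use only these four properties of the convex cell losses. This proves (5.1).

**5.2.** Take $n=10$ scalar subsystems sharing one resource. The best guaranteed factors per aggregated problem are as follows.

| Problems and aggregations | $I=2$ | $I=3$ | $I=6$ | $I=9$ |
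|---|---|---|---|---|
| Separable concave, stationary | $1$ | $1$ | $1$ | $1$ |
| Separable concave, switched | $1$ | $44/45$ | $7/9$ | $17/45$ |
| Subclass 5.1, switched | $8/9$ | $7/9$ | $4/9$ | $1/9$ |

For $s=1$, fixed $m$ and $1\ll I\ll n$, reducing the gap to a fraction $\eta$ takes about $(n/I)^{m+1}\ln(1/\eta)$ aggregated problems in the worst case. Each shared resource thus costs a further factor $n/I$. In subclass 5.1 the count is about $(n/I)\ln(1/\eta)$.

Finally, problems with no separability in the controls correspond to $L=1$, $s=n$ and $m=0$. Then $F=0$, and Theorem 4.4 gives $E_k=1$ for every $I<n$. The separability hypothesis therefore cannot be dropped from the upper bound.
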